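# Estimating Seroprevalence with High-Dimensional Standardization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seroprevalence estimates from convenience samples are commonly corrected for assay error and standardized with a logistic regression model. Rosin et al. (2021) proved asymptotic normality of this estimator for a fixed model. Removing selection bias may, however, require many covariates, and their conclusion can fail once the number of regression terms $p$ reaches the square root of the sample size $n$. This paper introduces an estimator that solves the same estimating equations with random complex weights. It is shown to be asymptotically normal, with the classical variance and a consistent sandwich variance estimator, for $p$ up to a constant multiple of $n/\log n$. The conditions concern only leverage, overlap, information, and the size of the linear predictor. The number of strata is unrestricted, and neither sparsity nor a model for the covariates is assumed. Under these conditions the order $n/\log n$ cannot be improved by any estimator.

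## 1 Introduction

Serologic surveys measure how much of a population carries antibodies to a pathogen. Two corrections are usually needed before their results can be used. Assay errors are corrected with validation samples (Rogan and Gladen, 1978), and differences between the sample and the population are corrected by standardization. Rosin et al. (2021) proved that the combined estimator is consistent and asymptotically normal, and they derived consistent variance estimators. They treated both stratum-by-stratum standardization and standardization by regression, which remains available when strata are empty. DiCiccio et al. (2022) and Bayer et al. (2023) studied alternatives to Wald intervals for related estimators.

The theory of Rosin et al. keeps the strata and the model fixed as the sample grows. Yet equal chances of inclusion within strata are more plausible when there are many covariates, and a regression model is more plausible when it has many terms. It is therefore useful to know how large the number of terms $p$ may be relative to the sample size $n$.

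For general covariates, normal approximations for maximum likelihood require roughly $p=o(n^{1/2})$ (Portnoy, 1988; He and Shao, 2000). Jackknife corrections reach $p=O(n^{1/2})$ in two-step problems (Cattaneo et al., 2019). The closest results known to me reach $p=o(n^{2/3})$, up to logarithms, for weighting with a logistic model (Su et al., 2023) and for smooth functions of the roots of estimating equations (Lin et al., 2024).

Larger dimensions have been handled under additional structure, such as sparsity (van de Geer et al., 2014) or Gaussian-type covariates (Sur and Candès, 2019; Chen et al., 2024). Higher-order corrections allow nearly linear dimension for linear sieves (Liu et al., 2017) and for sufficiently smooth functions of a mean (Koltchinskii and Li, 2023; Chang and Kuchibhotla, 2026). For saturated models with an unknown target distribution, minimax rates were studied by Zeng et al. (2024) and Tan and Syrgkanis (2026).

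Here the asymptotic normality theorem is extended to $p$ of order $n/\log n$ without such structure, and this order is shown to be optimal. Section 2 describes the problem and the failure of the existing estimator. Section 3 gives the new estimator, its properties, and the lower bound. Section 4 contains examples and Section 5 a discussion. All proofs are deferred to the Appendices.

## 2 Standardization under measurement error

### 2.1 Problem setup

Let $Y$ be true serostatus, $X$ the assay result, and $Z\in\{z_1,\dots,z_k\}$ the covariate stratum. The parameter of interest is the target population's seroprevalence $\pi$. The sensitivity $\sigma_e$ and specificity $\sigma_p$ are common to all strata and satisfy $\sigma_e+\sigma_p>1$. They are estimated by sample proportions $\hat\sigma_e,\hat\sigma_p$ from independent validation studies of sizes $n_1,n_2$.

The main study consists of $n$ independent copies $W_i=(X_i,Z_i)$ of $W=(X,Z)$, with law $P$. Stratum $j$ has unknown sampling probability $s_j\ge0$ and known population proportion $\gamma_j$. The probability $\rho_j$ of a positive test in stratum $j$ is the same in the sample and the population. Thus

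$$\pi=\frac{\rho+\sigma_p-1}{\sigma_e+\sigma_p-1},\qquad \rho=\sum_{j=1}^k\gamma_j\rho_j .$$

Let $h(z)\in\mathbb R^p$ be the regression terms, $h_i=h(Z_i)$, and $\mu(w)=1/(1+e^{-w})$. The integral of $f$ under a measure $Q$ is written $Q[f]$. Suppose that $\Sigma=P[hh^T]$ is nonsingular and that $\beta\in\mathbb R^p$ solves

$$P\big[h(Z)\{X-\mu(\beta^Th(Z))\}\big]=0.$$

Define

$$\eta(z)=\beta^Th(z),\quad v(z)=\mu'(\eta(z)),\quad H=P[vhh^T],\quad \rho_\beta=\sum_j\gamma_j\mu(\eta(z_j)).$$

If the logistic model is correct, then $\rho_\beta=\rho$. The equation for $\beta$ shows that $\rho_\beta=\rho$ also holds for an incorrect model when $\gamma_j=s_j\alpha^Th(z_j)$ for some $\alpha$ and all $j$ (compare Firth and Bennett, 1998).

The size of the model is measured by its largest leverage,

$$\ell=\max_j h(z_j)^T\Sigma^{-1}h(z_j)\ \ge p .$$

If the entries of $h$ are bounded and the eigenvalues of $\Sigma$ are bounded away from zero, then $\ell=O(p)$.

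**Condition 1.** For some $m\in(0,1/4]$, $\Lambda\ge1$, and $M\ge1$,

$$H\succeq m\Sigma,\qquad \sum_j\gamma_jh(z_j)h(z_j)^T\preceq\Lambda\Sigma,\qquad P\{|\eta(Z)|>M\}\le n^{-3}.$$

The first and third requirements hold when the model probabilities are bounded away from 0 and 1. The second holds if $\gamma_j\le\Lambda s_j$ for all $j$, but it also allows strata with $s_j=0$. Every fixed model satisfies Condition 1. Write $K=M\Lambda/m$.

### 2.2 Maximum likelihood standardization

Let $G=\sum_j\gamma_jv(z_j)h(z_j)$ and $u=H^{-1}G$, and put $\varphi(W)=u^Th(Z)\{X-\mu(\eta(Z))\}$. Define

$$V=\left\{\frac{n}{n_1}\pi^2\sigma_e(1-\sigma_e)+\frac{n}{n_2}(1-\pi)^2\sigma_p(1-\sigma_p)+P[\varphi^2]\right\}(\sigma_e+\sigma_p-1)^{-2}.\tag{1}$$

Under a correct model, $P[\varphi^2]=G^TH^{-1}G$, so $V/n$ is the Cramér–Rao bound for $\pi$.

The estimator $\hat\rho_{SRGM}$ of Rosin et al. replaces $\beta$ in $\rho_\beta$ by its maximum likelihood estimator (MLE). In the present scaling, they proved that the corresponding seroprevalence estimator is asymptotically normal with variance $V/n$ for a fixed, correct model. That conclusion does not extend to large models.

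**Proposition 1.** *Let $p$ be even with $p\log n=o(n)$. There are correctly specified models with $\ell=5p$ that satisfy Condition 1 with $(m,M,\Lambda)=(1/10,2,4)$ and for which*

$$\hat\rho_{SRGM}-\rho=\{1+o_P(1)\}\frac{p}{3n}+O_P(n^{-1/2}).$$

In these models the bias is negligible relative to $n^{-1/2}$ only if $p=o(n^{1/2})$. The proof is in Appendix A.

## 3 Complex-weighted standardization

### 3.1 Estimator

Set $R=256M/m$ and $\epsilon=6/R^2$. Let $\omega=1$ with probability $1-\epsilon$. Otherwise let $\omega=R\exp(\mathrm i\theta)$, where $\theta$ is a random angle whose density relative to the uniform distribution is

$$1+\frac2R\cos\theta-\frac{2(1-\epsilon)}{\epsilon}\sum_{l\ge2}R^{-l}\cos l\theta .$$

This density is positive, because for $R\ge4$ the last two terms are at most $1/2$ and $4/9$ in absolute value. Termwise integration gives

$$\mathbb E\omega=1,\qquad \mathbb E\omega^l=0\quad(l\ge2).\tag{2}$$

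Also $\mathbb E|\omega-1|\le8/R$ and $\mathbb E|\omega|^2\le7$.

Draw independent copies $\omega_1,\dots,\omega_n$, independently of the data, and consider

$$\sum_{i=1}^n\omega_ih_i\{X_i-\mu(b^Th_i)\}=0\tag{3}$$

on the convex set

$$\mathcal B=\{b\in\mathbb C^p:\ |\operatorname{Re}b^Th_i|\le M+1,\ |\operatorname{Im}b^Th_i|\le1\text{ for all }i\}.$$

Let $\tilde\beta$ be the solution if there is exactly one, and let $\tilde\beta=0$ otherwise. Write $\langle w\rangle$ for $w$ with its imaginary part clipped to $[-1,1]$, and put

$$\tilde\rho=\operatorname{Re}\sum_j\gamma_j\mu\big(\langle\tilde\beta^Th(z_j)\rangle\big).$$

Let $\hat\rho_{CW}$ be the average of $\tilde\rho$ over $B$ independent draws of the weights. The proposed estimator is

$$\hat\pi_{CW}=\frac{\hat\rho_{CW}+\hat\sigma_p-1}{\hat\sigma_e+\hat\sigma_p-1}.$$

The motivation for (2) is as follows. In a Taylor expansion of the usual estimator, bias comes from terms in which one participant appears more than once. After weighting, such terms carry a factor $\omega_i^l$ with $l\ge2$, which has mean zero.

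Several earlier ideas lie behind this construction. Real random weights are used to bootstrap estimating equations (Chatterjee and Bose, 2005). Imaginary Gaussian noise is used to correct for normal measurement error (Stefanski, 1989; Novick and Stefanski, 2002). Random roots of unity cancel unwanted terms in streaming algorithms (Ganguly, 2004).

To estimate $V$, let $\hat\beta=\operatorname{Re}\tilde\beta$ from the first draw, and set

$$\hat H=\frac1n\sum_i\mu'(\hat\beta^Th_i)h_ih_i^T,\qquad \hat G=\sum_j\gamma_j\mu'(\hat\beta^Th(z_j))h(z_j),$$

$$\hat u=\hat H^{-1}\hat G,\qquad \hat\varphi_i=\hat u^Th_i\{X_i-\mu(\hat\beta^Th_i)\}.$$

The sandwich estimator $\hat V$ is (1) with $\hat\pi_{CW},\hat\sigma_e,\hat\sigma_p$, and $n^{-1}\sum_i\hat\varphi_i^2$ substituted. Estimates may be defined arbitrarily when a required inverse does not exist.

### 3.2 Statistical properties

The first result is a finite-sample expansion. It does not require the model to be correct.

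**Theorem 1.** *There is an absolute constant $a$ such that, if $n\ge3$, Condition 1 holds, and*

$$K^a\,\ell\log n\le n,\tag{4}$$

*then*

$$\mathbb E\left\{\hat\rho_{CW}-\rho_\beta-\frac1n\sum_{i=1}^n\varphi(W_i)\right\}^2\le\frac{K^a}{n}\left(\frac\ell n+\frac1B\right).$$

In the next result, the strata, $h$, $P$, $\gamma$, and the constants in Condition 1 may all change with $n$.

**Theorem 2.** *Suppose that Condition 1, (4), and $\rho_\beta=\rho$ hold for all large $n$, and that $K^a/B\to0$. Suppose also that $\sigma_e,\sigma_p$ are fixed, $n/n_1$ and $n/n_2$ are bounded, and $\liminf V>0$. Then*

$$\sqrt{n/V}\,(\hat\pi_{CW}-\pi)\to_d\mathcal N(0,1),\qquad \hat V/V\to_p1 .$$

Wald intervals based on $\hat\pi_{CW}$ and $\hat V$ therefore have nominal limiting coverage. If $m,M,\Lambda$ are fixed and $\ell=O(p)$, then (4) holds whenever

$$p\le c\,n/\log n$$

for a suitable $c>0$, and $B$ may tend to infinity arbitrarily slowly. No restriction is placed on $k$. If fixed constants $m$ and $M$ exist but are unknown, one may use $M=1/m=\log n$ and $B=n$, at the cost of further powers of $\log n$ in (4). Proofs are in Appendix B.

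### 3.3 Optimality of the dimension

**Theorem 3.** *Fix $\sigma_e,\sigma_p\in(1/2,1]$. Let $k=p$ and $\gamma_j=1/p$, and let $h$ be the vector of stratum indicators. Let $\mathcal P_n$ consist of the distributions with all $s_j\ge1/(2p)$ and all stratum seroprevalences in $\{1/4,3/4\}$. There is an absolute constant $C_0$ such that, if $p\ge C_0n/\log n$, every estimator $\check\pi$, randomized or not, satisfies*

$$\liminf_{n\to\infty}\ \sup_{\mathcal P_n}\ \Pr\big(|\check\pi-\pi|\ge n^{-1/4}/8\big)\ge\frac12 .$$

Throughout $\mathcal P_n$ the model is correct, $\ell\le2p$, and $\rho_j\in[1/8,7/8]$. Hence Condition 1 holds with the constants of Proposition 1. The proof is in Appendix C.

The results can thus be compared on a single class: correct models with $\ell\le5p$ and $(m,M,\Lambda)=(1/10,2,4)$. Maximum likelihood standardization can fail at $p\asymp n^{1/2}$. The proposed estimator is asymptotically normal with the Cramér–Rao variance for $p\le cn/\log n$. No estimator is uniformly $\sqrt n$-consistent for $p\ge C_0n/\log n$.

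## 4 Examples

### 4.1 Nonparametric standardization

For stratum indicators, $\ell=1/\min_js_j$, one may take $\Lambda=\max_j\gamma_j/s_j$, and

$$P[\varphi^2]=\sum_j\gamma_j^2\rho_j(1-\rho_j)/s_j .$$

So (1) also contains the nonparametric variance formula of Rosin et al.

### 4.2 Many binary covariates

Let $z\in\{-1,1\}^{p-1}$ and $h(z)=(1,z^T)^T$. Suppose the model is correct, the Euclidean norm $|\beta|$ is bounded, and every $s_j$ and $\gamma_j$ is within a fixed factor of $2^{1-p}$. The covariates may be dependent, and every coefficient may be nonzero.

Here $\ell=O(p)$ and $\Lambda=O(1)$, and Hoeffding's inequality allows $M=O(\sqrt{\log n})$. Under the uniform law, $\mathbb E(b^Th)^4\le3|b|^4$ for real $b$. Hence $\mathbb E\{(b^Th)^2I(|\eta|>T)\}\le|b|^2/2$ for a large constant $T$, and $m$ can be taken to be constant. Theorem 2 then applies for $p$ up to $n$ divided by a fixed power of $\log n$, although almost every stratum is empty at that size.

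## 5 Discussion

A random complex reweighting of the logistic score equations extends the large-sample theory of model-based Rogan–Gladen estimation to dimension of order $n/\log n$. Under the stated conditions this is the largest possible order, and there is no loss of asymptotic precision.

The results have limitations. The constants in Theorems 1 and 3 are far apart, and the value of $R$ was chosen to simplify the proof. Performance at the sample sizes of typical serosurveys has not been evaluated. When $M$ grows, as in Section 4.2, additional logarithmic factors are lost. Only the logit link is treated. Finally, the results do not address the poor coverage of Wald intervals when validation samples are small and specificity is near one.

## References

Bayer, D. M., Fay, M. P., and Graubard, B. I. (2023). Confidence intervals for prevalence estimates from complex surveys with imperfect assays. *Statistics in Medicine*, 42.

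Cattaneo, M. D., Jansson, M., and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. *Review of Economic Studies*, 86.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. Preprint.

Chatterjee, S. and Bose, A. (2005). Generalized bootstrap for estimating equations. *Annals of Statistics*, 33.

Chen, X., Liu, L., and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. Preprint.

DiCiccio, T. J., Ritzwoller, D. M., Romano, J. P., and Shaikh, A. M. (2022). Confidence intervals for seroprevalence. *Statistical Science*, 37.

Firth, D. and Bennett, K. E. (1998). Robust models in probability sampling. *Journal of the Royal Statistical Society B*, 60.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3.

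Ganguly, S. (2004). Estimating frequency moments of data streams using random linear combinations. *APPROX–RANDOM*.

Getoor, R. K. and Sharpe, M. J. (1972). Conformal martingales. *Inventiones Mathematicae*, 16.

He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. *Journal of Multivariate Analysis*, 73.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

Lin, L., Su, F., Mou, W., Ding, P., and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. Preprint.

Liu, L., Mukherjee, R., Newey, W. K., and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. Preprint.

Novick, S. J. and Stefanski, L. A. (2002). Corrected score estimation via complex variable simulation extrapolation. *Journal of the American Statistical Association*, 97.

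Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics*, 16.

Rogan, W. J. and Gladen, B. (1978). Estimating prevalence from the results of a screening test. *American Journal of Epidemiology*, 107.

Rosin, S. P., Shook-Sa, B. E., Cole, S. R., and Hudgens, M. G. (2021). Estimating SARS-CoV-2 seroprevalence. arXiv:2111.02910.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, 18.

Su, F., Mou, W., Ding, P., and Wainwright, M. J. (2023). When is the estimated propensity score better? High-dimensional analysis and bias correction. Preprint.

Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proceedings of the National Academy of Sciences*, 116.

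Tan, J. and Syrgkanis, V. (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.

van de Geer, S., Bühlmann, P., Ritov, Y., and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics*, 42.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

## Appendix A. Proof for Section 2.2

Take $p/2$ groups, each with three strata labelled $0,1,2$. Give each group its own intercept and its own slope in the label. Let every $\gamma_j=2/(3p)$ and every $\rho_j=1/4$. Let $s_j=1/p$ for labels 0 and 1, and $s_j=0$ for label 2.

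The linear predictors in a group have the form $(b_0,b_1,2b_1-b_0)$. Hence $\ell=5p$, and $\Lambda=4$ is valid. Since $v=3/16$ and $|\eta|=\log3$, Condition 1 holds.

By Chernoff's bound and a union bound, with probability tending to one all $p$ sampled strata have counts $\{1+o(1)\}n/p$, uniformly, and sample proportions in $(0,1)$. The MLE then exists. Its fitted values in a group are the two sample proportions $\bar X_0,\bar X_1$ and

$$f(\bar X_0,\bar X_1)=\mu(2\operatorname{logit}\bar X_1-\operatorname{logit}\bar X_0).$$

Set $f=0$ on the boundary of the unit square. The function is bounded, and it is smooth near $(1/4,1/4)$, where both pure second derivatives equal $16/3$. Its quadratic Taylor expansion therefore has a remainder bounded by a constant times the cubed distance, over the whole square.

Given counts $N_0,N_1$ as above, the third fitted value has mean

$$\frac14+\frac12\cdot\frac{16}3\cdot\frac3{16}\left(\frac1{N_0}+\frac1{N_1}\right)+O\{(p/n)^{3/2}\}=\frac14+\{1+o(1)\}\frac pn .$$

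The first two are unbiased, and all three have variance $O(p/n)$. Groups are independent given the counts. The standardized sum thus has conditional bias $\{1+o(1)\}p/(3n)$ and conditional variance $O(1/n)$. ∎

## Appendix B. Proofs for Section 3.2

The population distribution is replaced by weighted observations one at a time, as in Lindeberg's method. By (2), every holomorphic function of the resulting roots is nearly a martingale. This is a discrete analogue of the corresponding property of conformal martingales (Getoor and Sharpe, 1972).

### B.1 Preliminaries

The estimators are unchanged by an invertible real linear transformation of $h$, so assume $\Sigma=I$. Then $|h(z)|^2\le\ell$ for all $z$, and $|u|\le\sqrt\Lambda/m$. Vector norms are Euclidean, matrix norms are operator norms, and $y^*$ denotes the conjugate transpose.

The symbol $C$ denotes a quantity, possibly different at each occurrence, that is bounded by an absolute power of $K$. This includes numerical constants, since $K\ge4$. The exponent $a$ in (4) is chosen last, so that $C\ell\log n/n$ is as small as needed at each of finitely many steps.

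For $|\operatorname{Im}w|\le1$, $x\in\{0,1\}$, and real $\eta$,

$$|x-\mu(w)|\le1,\quad|\mu'(w)|\le\tfrac12,\quad|\mu''(w)|\le1,\quad\operatorname{Re}\mu'(w)\ge\tfrac12e^{-|\operatorname{Re}w-\eta|}\mu'(\eta).\tag{B.1}$$

The first bound follows from $\operatorname{Re}(1+e^{\pm w})\ge1$. Next, $1/\mu'(w)=2+2\cosh w$ has modulus at most $1/\mu'(\operatorname{Re}w)$ and real part at least half that number. Finally, $\mu''=\mu'(1-2\mu)$, which also gives $|(\log\mu')'|\le1$ on the real line. These facts give the other three bounds.

If a complex measure $Q$ satisfies $|Q|\le\bar Q$ with $\bar Q[hh^T]\preceq\kappa I$, the Cauchy–Schwarz inequality gives

$$|Q[hf]|^2\le\kappa\,\bar Q[|f|^2].\tag{B.2}$$

Two published inequalities are used.

* A real martingale started at zero, with increments bounded by $b$ and total conditional variance at most $\sigma^2$, ever reaches absolute value $x$ with probability at most $2\exp\{-x^2/(2\sigma^2+2bx)\}$ (Freedman, 1975).
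* If $S_i$ are independent, centered, real symmetric $p\times p$ matrices with $\|S_i\|\le b$ and $\|\sum\mathbb ES_i^2\|\le\sigma^2$, then $\Pr(\|\sum S_i\|\ge x)$ is at most $p$ times the same bound (Tropp, 2012).

### B.2 Construction of a path of roots

Let $\mathcal F_t$ be generated by $(W_i,\omega_i)$, $i\le t$, and let $\mathbb E_t$ denote expectation given $\mathcal F_t$. With $\delta_W$ the point mass at $W$, define

$$Q_t=\Big(1-\frac tn\Big)P+\frac1n\sum_{i\le t}\omega_i\delta_{W_i}.$$

Define $\bar Q_t$ and $Q_t^0$ in the same way, with $\omega_i$ replaced by $|\omega_i|$ and by 1, respectively.

Adapted vectors $\beta_t\in\mathbb C^p$ and predictors $w_t(z)\in\mathbb C$ are constructed below, starting from $\beta_0=\beta$ and $w_0=\eta$. Given these, put

$$e_t(z)=|w_t(z)-\eta(z)|,\qquad A_t=\{z:e_t(z)\le1/4\},$$

$$\mu_t(b,z)=\begin{cases}\mu(b^Th(z)),&z\in A_t,\\ \mu(w_t(z)),&z\notin A_t,\end{cases}\qquad\psi_t(b;W)=h(Z)\{X-\mu_t(b,Z)\}.$$

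A stratum's fitted value is frozen once it leaves $A_t$. This device avoids a union bound over the $k$ strata.

Call time $t$ *regular* if

$$Q_t^0[1_{A_t}vhh^T]\succeq\frac m2I,\qquad\frac1n\sum_{i\le t}h_ih_i^T\preceq2I,\qquad\frac1n\sum_{i\le t}|\omega_i-1|h_ih_i^T\preceq\frac m{16}I.$$

At a regular time, $\bar Q_t[hh^T]\preceq4I$. Let $\tau$ be the first irregular time before $n$, or $n$ if there is none. After time $\tau$, both $\beta_t$ and $w_t$ are held constant. The following properties hold at $t=0$ and will be maintained for $t\le\tau$:

$$Q_t[\psi_t(\beta_t)]=0,\qquad w_t=\beta_t^Th\text{ on }A_t,\qquad e_t\le1/2.\tag{B.3}$$

Suppose $t<\tau$, and put $r=1/(4\sqrt\ell)$. For a fixed value $W$, consider

$$U(b)=\big(Q_t+n^{-1}\xi P+n^{-1}\zeta\delta_W\big)[\psi_t(b)]$$

for complex $b,\xi,\zeta$ with

$$|b-\beta_t|\le r,\qquad|\xi|\le\frac{mn}{256\sqrt\ell},\qquad|\zeta|\le\frac{mn}{256\,\ell}.$$

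On $A_t$, $|b^Th-\eta|\le1/2$. So $U$ is holomorphic, and $\operatorname{Re}\mu'(b^Th)\ge v/4$ on $A_t$ by (B.1). For every unit vector $y\in\mathbb C^p$, regularity gives

$$-\operatorname{Re}\,y^*U'(b)y\ge\frac m8-\frac m{32}-\frac{|\xi|+\ell|\zeta|}{2n}\ge\frac m{16}.\tag{B.4}$$

By (B.1)–(B.3),

$$|U(\beta_t)|\le(|\xi|+\sqrt\ell\,|\zeta|)/n\le mr/32 .$$

Integrating (B.4) along a segment shows that

$$\operatorname{Re}\,(b-b')^*\{U(b)-U(b')\}\le-\frac m{16}|b-b'|^2$$

on the ball. In particular, $\operatorname{Re}(b-\beta_t)^*U(b)<0$ on its boundary, so Brouwer's theorem gives a zero $b(\xi,\zeta;W)$. The same inequality shows that this zero is unique in the ball and satisfies

$$|b(\xi,\zeta;W)-\beta_t|\le\frac{16(|\xi|+\sqrt\ell\,|\zeta|)}{mn}\le\frac r2.\tag{B.5}$$

By the implicit function theorem and uniqueness, it is holomorphic in $(\xi,\zeta)$.

By (4), both permitted radii for $\xi$ and $\zeta$ exceed $2R$. Define

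$$\beta_{t+1}=b(-1,\omega_{t+1};W_{t+1}).$$

Set $w_{t+1}=\beta_{t+1}^Th$ on $A_t$ and $w_{t+1}=w_t$ elsewhere. Then $A_{t+1}\subseteq A_t$ and $e_{t+1}\le1/2$. For every $z$,

$$\mu_{t+1}(\beta_{t+1},z)=\mu(w_{t+1}(z))=\mu_t(\beta_{t+1},z).$$

Thus (B.3) holds at time $t+1$.

### B.3 Bounds for one step

Write $\Delta=\beta_{t+1}-\beta_t$, $v_t=1_{A_t}\mu'(w_t)$, and $J_t=Q_t[v_thh^T]$. The matrix $J_t$ equals its transpose, and (B.4) gives $\|J_t^{-1}\|\le16/m$ for $t<\tau$.

**Lemma 1.** *On $\{t<\tau\}$, the following hold for $\mathcal F_t$-measurable $f$ and $y$.*

(i) $|\Delta|\le C\sqrt\ell/n$.

(ii) *If $f$ is holomorphic with $|\nabla f|\le1$ on $|b-\beta_t|<r$, then* $|\mathbb E_tf(\beta_{t+1})-f(\beta_t)|\le C\sqrt\ell/n^2$.

(iii) $\mathbb E_t|y^T\Delta|^2\le C|y|^2/n^2$.

(iv) $\mathbb E_t|u^TJ_t\Delta-n^{-1}\omega_{t+1}\varphi(W_{t+1})|^2\le Cn^{-2}\{\ell/n+P[(u^Th)^2e_t^2]\}$.

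*Proof.* Part (i) follows from (B.5).

For (ii), let $\chi(\xi)=f(b(\xi,0;W))$, which does not depend on $W$. A power series expansion in $\zeta$ and (2) give

$$\mathbb E_\omega f(b(-1,\omega;W))=\chi(-1)+\partial_\zeta f(b(-1,\zeta;W))\big|_{\zeta=0}.$$

At $\zeta=0$, implicit differentiation yields

$$-U'\,\partial_\zeta b=n^{-1}\psi_t(b;W),\qquad -U'\,\partial_\xi b=n^{-1}P[\psi_t(b)].$$

Neither $U'$ nor $b$ depends on $W$ there. Averaging over $W\sim P$ therefore turns the $\zeta$ derivative into the $\xi$ derivative, so

$$\mathbb E_tf(\beta_{t+1})-f(\beta_t)=\chi(-1)+\chi'(-1)-\chi(0).$$

The right side has modulus at most $\sup_{[-1,0]}|\chi''|$. On a disc of radius $mn/(256\sqrt\ell)$, $|\chi-\chi(0)|\le r$. Cauchy's estimate bounds the supremum by $Cr\ell/n^2\le C\sqrt\ell/n^2$.

For (iii), let

$$q_t(z)=\mu_t(\beta_{t+1},z)-\mu_t(\beta_t,z)-v_t(z)\Delta^Th(z).$$

By (B.1), $|q_t|\le|\Delta^Th|^2$. Subtracting the equations solved by $\beta_t$ and $\beta_{t+1}$ gives

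$$J_t\Delta=\frac1n\big\{\omega_{t+1}\psi_t(\beta_{t+1};W_{t+1})-P[\psi_t(\beta_{t+1})]\big\}-Q_t[hq_t].\tag{B.6}$$

Put $\Gamma^2=\sup_{|y|=1}\mathbb E_t|y^T\Delta|^2$, which is finite by (i). For a unit vector $y$, the Cauchy–Schwarz inequality gives

$$|y^TQ_t[hq_t]|^2\le\bar Q_t\big[|\Delta^Th|^2\big]\;\bar Q_t\big[|y^Th|^2|\Delta^Th|^2\big].$$

The first factor is at most $4|\Delta|^2\le C\ell/n^2$. Because $\bar Q_t$ is $\mathcal F_t$-measurable, the second has conditional mean at most $4\ell\Gamma^2$. Hence

$$\mathbb E_t|y^TQ_t[hq_t]|^2\le C(\ell/n)^2\Gamma^2.\tag{B.7}$$

Multiplying the expression in braces in (B.6) by $y^T$ gives a number of modulus at most $R|y^Th_{t+1}|+1$. Its conditional second moment is at most $C$. Since $\|J_t^{-1}\|\le C$,

$$\Gamma\le C/n+C(\ell/n)\Gamma .$$

By (4), the last term can be absorbed into the left side. This proves (iii).

For (iv), note that $e_{t+1}\le e_t+C\ell/n$ by (i). So for every $W$,

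$$|u^T\psi_t(\beta_{t+1};W)-\varphi(W)|\le|u^Th(Z)|\{e_t(Z)+C\ell/n\}.$$

Apply this to both terms in braces in (B.6), using $P[\varphi]=0$. Bound the remaining term by (B.7) and (iii). ∎

### B.4 Existence and uniqueness of the weighted estimator

Let $e_*(z)=\max_{t\le n}|(\beta_t-\beta)^Th(z)|$. By construction, $e_t(z)\le e_*(z)$ for every $t$.

**Lemma 2.** *For every $z$,*

$$\mathbb E\,e_*(z)^2\le C\ell/n,\qquad\Pr\{e_*(z)>1/4\}\le C\exp\{-n/(C\ell)\}.$$

*For every $i$, the same bounds hold for $e_*(Z_i)$ conditionally on $(W_i,\omega_i)$.*

*Proof.* Fix $i\ge0$ and an $\mathcal F_i$-measurable $y$ with $|y|^2\le\ell$. By Lemma 1(i)–(iii), the process $y^T(\beta_t-\beta_i)$, $t\ge i$, is a martingale plus a drift of modulus at most $C\ell/n$. The martingale has increments at most $C\ell/n$ and total conditional variance at most $C\ell/n$.

Given $\mathcal F_i$, Doob's inequality bounds the second moment of $\max_{t\ge i}|y^T(\beta_t-\beta_i)|$ by $C\ell/n$. Freedman's inequality, applied to the real and imaginary parts, bounds the probability that this maximum exceeds $1/10$ by $C\exp\{-n/(C\ell)\}$. Taking $i=0$ and $y=h(z)$ proves the first claim.

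For the second claim, use

$$e_*(Z_i)\le\max_{t<i}|h_i^T(\beta_t-\beta)|+|h_i^T(\beta_i-\beta_{i-1})|+\max_{t\ge i}|h_i^T(\beta_t-\beta_i)|.$$

The preceding bounds apply to the first term because $(\beta_t)_{t<i}$ is independent of $(W_i,\omega_i)$. They apply to the third term given $\mathcal F_i$. The middle term is at most $C\ell/n\le1/20$. ∎

Let $\mathcal E$ be the event on which all of the following hold:

(a) $e_*(Z_i)\le1/4$ and $|\eta(Z_i)|\le M$ for all $i$;

(b) $\sum_j(s_j+\gamma_j)I\{e_*(z_j)>1/4\}\le1/n$;

(c) $\|n^{-1}\sum_{i\le t}\{v(Z_i)h_ih_i^T-H\}\|\le m/4$ for all $t\le n$;

(d) $n^{-1}\sum_ih_ih_i^T\preceq2I$ and $n^{-1}\sum_i|\omega_i-1|h_ih_i^T\preceq\{m/(16M)\}I$.

**Lemma 3.** *The event $\mathcal E$ satisfies $\Pr(\mathcal E^c)\le Cn^{-2}$. On $\mathcal E$, $\tau=n$ and $\tilde\beta=\beta_n$.*

*Proof.* For (a), use Lemma 2, Condition 1, and a union bound. For (b), use Lemma 2 and Markov's inequality. For (c) and (d), use the matrix inequality of Section B.1 with $b,\sigma^2\le C\ell/n$, noting that $\mathbb E|\omega-1|\le m/(32M)$. Since $p\le\ell\le n$, these bounds and (4) give

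$$\Pr(\mathcal E^c)\le n^{-2}+Cn^2\exp\{-n/(C\ell)\}\le Cn^{-2}.$$

On $\mathcal E$, no sampled stratum is ever frozen. By (b) and (c),

$$Q_t^0[1_{A_t}vhh^T]\succeq\{m-m/4-\ell/(4n)\}I\succeq(m/2)I.$$

Together with (d), this shows that every time is regular, so $\tau=n$. By (a) and (B.3), $\beta_n$ lies in $\mathcal B$ and solves (3).

For uniqueness, take $b\in\mathcal B$ and put

$$y=b-\beta_n,\qquad c_i=\int_0^1\mu'\{(\beta_n+xy)^Th_i\}\,dx .$$

Then $|c_i|\le1/2$. Because $|\operatorname{Re}y^Th_i|\le2M+2$, (B.1) gives

$$\operatorname{Re}c_i\ge\tfrac12e^{-1/4}v(Z_i)\int_0^1e^{-(2M+2)x}dx\ge\frac{v(Z_i)}{3(2M+3)}\ge\frac{v(Z_i)}{15M}.$$

By (c) and (d),

$$\operatorname{Re}\frac1n\sum_i\omega_ic_i|y^Th_i|^2\ge\Big(\frac m{20M}-\frac m{32M}\Big)|y|^2 .$$

If $b$ also solves (3), then $\sum_i\omega_ic_ih_ih_i^Ty=0$. The left side above is then zero, so $y=0$. ∎

### B.5 Proof of Theorem 1

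Let $T_t=\sum_j\gamma_j\mu(w_t(z_j))$, so that $T_0=\rho_\beta$. Define

$$D_t=I(t<\tau)\{T_{t+1}-T_t-n^{-1}\omega_{t+1}\varphi(W_{t+1})\}.$$

First, the conditional mean of $D_t$ is bounded. For $t<\tau$,

$$T_{t+1}-T_t=f_t(\beta_{t+1})-f_t(\beta_t),\qquad f_t(b)=\sum_j\gamma_j\mu_t(b,z_j).$$

By (B.2), $|\nabla f_t|\le\sqrt\Lambda$. Since $P[\varphi]=0$, Lemma 1(ii) gives

$$|\mathbb E_tD_t|\le C\sqrt\ell/n^2.\tag{B.8}$$

Second, its second moment is bounded. With $G_t=\sum_j\gamma_jv_t(z_j)h(z_j)$ and $t<\tau$,

$$T_{t+1}-T_t=u^TJ_t\Delta+(G_t-J_tu)^T\Delta+\sum_j\gamma_jq_t(z_j).$$

The last sum has modulus at most $\Lambda|\Delta|^2\le C\ell/n^2$. By Lemma 1(iii) and (iv),

$$\mathbb E_t|D_t|^2\le\frac C{n^2}I(t<\tau)\Big\{\frac\ell n+P[(u^Th)^2e_t^2]+|G_t-J_tu|^2\Big\}.$$

Because $G=Hu$,

$$G_t-J_tu=(G_t-G)-Q_t[(v_t-v)hh^Tu]-(Q_t-P)[vhh^Tu].$$

Also $|v_t-v|\le e_t$. This follows from (B.1) on $A_t$, and from $v\le1/4<e_t$ elsewhere. By (B.2), on $\{t<\tau\}$ the squared norms of the first two terms are at most

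$$\Lambda\sum_j\gamma_je_*(z_j)^2\qquad\text{and}\qquad4\bar Q_t[(u^Th)^2e_*^2].$$

Both have mean at most $C\ell/n$ by Lemma 2, whose conditional form handles the sampled points in $\bar Q_t$. The third term is a sum of independent centered vectors, with second moment at most $7\ell|u|^2/n$. Lemma 2 also gives $\mathbb EP[(u^Th)^2e_t^2]\le C\ell/n$. Therefore

$$\mathbb E|D_t|^2\le C\ell/n^3.\tag{B.9}$$

Third, the increments are summed. By orthogonality of martingale differences, (B.8) and (B.9) give

$$\mathbb E\Big|\sum_{t<n}D_t\Big|^2\le C\ell/n^2.$$

The omitted sum $n^{-1}\sum_{\tau\le t<n}\omega_{t+1}\varphi(W_{t+1})$ is also a sum of martingale differences. Its second moment is at most $C\Pr(\tau<n)/n$.

By Lemma 3 and (b), $|\tilde\rho-\operatorname{Re}T_n|\le2/n$ on $\mathcal E$, and this difference never exceeds 2. Combining these bounds,

$$\mathbb E\Big\{\tilde\rho-\rho_\beta-\frac1n\sum_i(\operatorname{Re}\omega_i)\varphi(W_i)\Big\}^2\le\frac{C\ell}{n^2}.$$

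By convexity, this bound persists after averaging over the $B$ draws. Replacing the averaged real weights by their mean 1 introduces an error with second moment at most $7P[\varphi^2]/(nB)\le C/(nB)$. ∎

### B.6 Proof of asymptotic normality and variance consistency

The definitions give the exact identity

$$\hat\pi_{CW}-\pi=\frac{(\hat\rho_{CW}-\rho)-\pi(\hat\sigma_e-\sigma_e)+(1-\pi)(\hat\sigma_p-\sigma_p)}{\hat\sigma_e+\hat\sigma_p-1}.$$

By (4), $K^a\ell/n\le1/\log n$. Theorem 1 therefore allows $\hat\rho_{CW}-\rho$ to be replaced by $n^{-1}\sum_i\varphi(W_i)$, with error $o_P(n^{-1/2})$.

After this replacement, $\sqrt n$ times the numerator is a sum of independent centered variables with total variance $(\sigma_e+\sigma_p-1)^2V$. Each is bounded by $|u|\sqrt{\ell/n}+O(n^{-1/2})$, which tends to zero. The Lindeberg–Feller theorem and Slutsky's theorem prove the first assertion of Theorem 2.

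For the second assertion, let $P_n$ be the empirical distribution of the main study and work on $\mathcal E$. There $|(\hat\beta-\beta)^Th(z)|\le e_*(z)$ for all $z$. Conditions (a) and (c) give $\hat H\succeq e^{-1/4}(3m/4)I$. Since

$$\hat u-u=\hat H^{-1}\{(\hat G-G)-(\hat H-H)u\},$$

inequality (B.2) yields

$$|\hat u-u|^2\le C\Big\{\sum_j\gamma_je_*(z_j)^2+P_n[(u^Th)^2e_*^2]+\big|(P_n-P)[vhh^Tu]\big|^2\Big\}.$$

Moreover,

$$\frac1n\sum_i\{\hat\varphi_i-\varphi(W_i)\}^2\le4|\hat u-u|^2+2P_n[(u^Th)^2e_*^2].$$

As in Section B.5, each of the three terms bounding $|\hat u-u|^2$ has mean at most $C\ell/n\to0$. Also $\operatorname{Var}(P_n[\varphi^2])\le|u|^4\ell/n\to0$. Hence

$$\Big(\frac1n\sum_i\hat\varphi_i^2\Big)^{1/2}-P[\varphi^2]^{1/2}\to_p0 .$$

Since $P[\varphi^2]\le V$ and $\liminf V>0$, it follows that $n^{-1}\sum_i\hat\varphi_i^2-P[\varphi^2]=o_P(V)$. Finally, $V=O(1+|u|^2)=o(n)$, so $\hat\pi_{CW}$ is consistent, as are $\hat\sigma_e$ and $\hat\sigma_p$. Thus $\hat V/V\to_p1$. ∎

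## Appendix C. Proof for Section 3.3

The proof uses moment matching and Poisson sampling, as in Wu and Yang (2016) and Zeng et al. (2024).

First, two priors are constructed. Let $L=\lfloor\log n/(4\log8)\rfloor$, so that $L\ge(\log n)/9$ for large $n$. Put $r_i=1+i/L$ for $i=0,\dots,L$. Let $S$ take the value $i$ with probability proportional to $\binom Li/r_i$. An $L$th finite difference annihilates polynomials of degree less than $L$, so

$$\mathbb E\{(-1)^Sr_S^l\}=0,\qquad l=1,\dots,L.\tag{C.1}$$

On the other hand,

$$\sum_{i=0}^L(-1)^i\binom Li\frac1{r_i}=L\int_0^1x^{L-1}(1-x)^Ldx=\binom{2L}L^{-1}\ge4^{-L}.$$

The normalizing constant is at most $2^L$, so $\mathbb E(-1)^S\ge8^{-L}\ge n^{-1/4}$.

Draw independent copies $S_1,\dots,S_p$ and set $s_j=r_{S_j}/\sum_lr_{S_l}$. Under the priors $\Pi_\pm$, let stratum $j$ have seroprevalence

$$\pi_j=\frac12\pm\frac{(-1)^{S_j}}4 .$$

Both priors are supported on $\mathcal P_n$. The prior variance of $\pi$ is at most $1/(16p)=o(n^{-1/2})$. By Chebyshev's inequality,

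$$\Pi_\pm\big\{\pm(\pi-1/2)\ge n^{-1/4}/8\big\}\to1.\tag{C.2}$$

Second, the priors are shown to be indistinguishable in a Poisson experiment. Let $\lambda=2n/p$. In stratum $j$, observe independent Poisson numbers of seropositive and seronegative people, with means $\lambda r_{S_j}\pi_j$ and $\lambda r_{S_j}(1-\pi_j)$. The probabilities of the pair of counts $(y,y')$ under the two priors differ by

$$\frac{(3/4)^y(1/4)^{y'}-(1/4)^y(3/4)^{y'}}{y!\,y'!}\ \mathbb E\big\{(-1)^Se^{-\lambda r_S}(\lambda r_S)^{y+y'}\big\}.$$

The first factor vanishes when $y+y'=0$. Its absolute values over $y+y'=N$ sum to at most $2/N!$. Expand the exponential and apply (C.1). Since $r_S\le2$, the total variation distance for one stratum is at most

$$\sum_{N+l>L}\frac{(2\lambda)^{N+l}}{N!\,l!}=\sum_{l>L}\frac{(4\lambda)^l}{l!}\le4\lambda\sum_{l\ge L}\Big(\frac{4e\lambda}L\Big)^l.$$

Take $C_0=72e^{11}$, so that $4e\lambda/L\le e^{-10}$ for large $n$. The strata are independent under each prior. The total variation distance for all $p$ strata is therefore at most

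$$16ne^{-10L}\le16n^{-1/9}\to0 .$$

Third, the conclusion is transferred to the main study. Given the parameters, the total Poisson count has mean at least $2n$, so it is at least $n$ with probability at least $1-2/n$. On that event, order the individuals at random, retain the first $n$, and apply the assay errors. This procedure uses none of the parameters drawn from the priors, and it produces $n$ independent observations from $P$.

The validation data have the same law under both priors. Hence the two mixture distributions of all the observed data are at total variation distance $o(1)$, and every estimator satisfies

$$\Pr\nolimits_+(\check\pi\le1/2)+\Pr\nolimits_-(\check\pi>1/2)\ge1-o(1).$$

Together with (C.2), this proves Theorem 3. ∎
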